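# Characterization of linear reservoirs with finite-dimensional output that are universal under readout feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which linear media can serve as one fixed universal reservoir with finitely many outputs. A reservoir with fading memory and finitely many outputs cannot be universal by itself, and the known way around this obstruction is to use a discontinuous reservoir. We keep fading memory and instead feed a static polynomial readout back to the reservoir. We prove that a linear reservoir, together with five leaky integrators, is then universal if and only if its impulse response is not an exponential polynomial on any initial time interval. If this condition fails, no number of integrators helps. In particular, no fixed network of delay lines and finite-dimensional filters is universal. By contrast, every stable diffusive medium with an irrational transfer function is universal through one actuator and one sensor. For these media, three integrators suffice, all signals are bounded, and the approximation holds for all time under small persistent noise. For example, one heat-conducting rod with four actuators and four sensors approximates every fading memory operator with arbitrary accuracy.

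**Keywords** Reservoir computing, Universal approximation, Output feedback, Fading memory, Infinite-dimensional system

---

Reservoir computing (RC) approximates a dynamical system by attaching a trained static map, the readout, to a fixed dynamical system, the reservoir [1, 2]. Because the reservoir is never adjusted, it can be a physical medium [3]. Such a medium may have infinitely many degrees of freedom, but it is driven and observed through finitely many ports. The basic question is whether one such device can approximate every target with every accuracy.

Most universality theorems do not answer this question, because they concern a family of reservoirs whose size grows with the accuracy [4–6]. Other approaches use a single physical device but extract a growing number of features from it [7, 8]. Sugiura et al. [9] asked the question for a fixed output dimension. They proved that finitely many fading memory operators cannot separate all inputs. They also constructed a universal reservoir with one output from a right inverse of a space-filling curve. That reservoir has the neighborhood separation property [10], which was later shown to be equivalent to universality [11]; see [12] for discrete time. However, it is discontinuous, and the first result of [9] shows that this cannot be repaired by choosing a better reservoir.

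There is another standard use of a readout: its value can be fed back to the reservoir [1, 13]. The dynamical part is still fixed, and only static maps are trained. The closest earlier result is that of Maass, Joshi, and Sontag [14]. They showed that certain fixed systems of order $k$ can emulate every differential equation of order $k$ by feedback from all $k$ state variables. There, the number of outputs grows with the order of the target. Similarly, the single-neuron architecture of [15] uses more delay loops for more densely connected networks, and the realization of vector fields in a parabolic equation in [16] adapts the equation itself to the target. To our knowledge, it has not been known which given media, if any, are universal under feedback through a fixed number of ports.

We provide three results. First, if the impulse response of a linear reservoir is an exponential polynomial just after time zero, then no feedback makes the reservoir universal (Theorem 1). Second, this is the only obstruction: every other linear reservoir is universal after five leaky integrators are added (Theorem 3). The general construction uses an exponentially growing drive. Third, three integrators and bounded signals suffice, with tolerance to noise, if the impulse response also has bounded support or is of diffusion type (Theorem 4). This conclusion extends to generic impulse responses, and the approximation persists in nonlinear media with such a linearization (Corollary 1).

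The main step is to show that the condition on the impulse response lets the medium store arbitrarily many real numbers and return them after an arbitrarily short time. The integrators then form a clock, an accumulator, and an output register that compute with the stored numbers. Several ingredients are classical. Shaped waveforms in a periodic loop appear in sampled-data control [17] and in zero-forcing equalization [18]. Recirculating data in time slots is the principle of delay-line memories and of [7, 15]. Iterating a map with a clocked differential equation follows [19], and the use of the Borsuk–Ulam theorem for lower bounds follows the theory of nonlinear widths [20]. Our contribution is the exact condition on the medium, together with a construction whose hardware is independent of the target and the accuracy.

We first define the model and prove the negative result. We then give a sufficient condition for universality, verify it for all remaining reservoirs, and conclude.

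## Reservoir computing with readout feedback

The first subsection defines the targets, the reservoirs, and universality. The second subsection identifies the reservoirs for which feedback fails.

### Model and universality

Let $A\subset\mathbb R^n$ be a compact convex set with more than one point, and let $K>0$. Let $U$ and $V$ be the sets of $K$-Lipschitz maps to $A$ from $[0,\infty)$ and from $(-\infty,0]$, respectively. With uniform convergence on bounded intervals, $V$ is compact and metrizable. For $u\in U$, we set $u(s)=u(0)$ for $s<0$ and define the history $u_t\in V$ by $u_t(s)=u(t+s)$. For vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm.

**Definition 1** An operator $F^*$ is a *target* if a continuous function $f:V\times[0,1]\to\mathbb R$ exists such that
$$F^*u(t)=f(u_t,e^{-t})\qquad(u\in U,\ t\ge0).\tag{1}$$

Functions $f$ that do not depend on the second argument give the time-invariant fading memory operators of [2, 4]. The targets of [9, 10] are also included, because $(v,e^{-t})\mapsto v|_{[-t,0]}$ is continuous for the metric used there. Moreover, let $F$ be any causal operator for which $Fu(t)$ is continuous in $(u,t)$. Multiplying it by a cutoff in $t$ shows that $F$ agrees with a target on any prescribed bounded time interval.

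A *kernel* is a finite signed Borel measure $h$ on $(0,\infty)$. We write $|h|$ for its variation measure and $\|h\|$ for the mass of $|h|$. We identify an integrable function with the kernel that has it as a density. A *linear reservoir* with $m$ outputs is an $m\times m$ matrix $H$ of kernels. It maps a drive $w$, which is zero at negative times, to
$$(H*w)(t)=\int H(d\tau)\,w(t-\tau).$$
Such convolution operators are time-invariant and have fading memory [4]. A point mass is a delay line. The kernel $e^{-t}$ is the *leaky integrator* $\dot\zeta=-\zeta+w$, $\zeta(0)=0$. We write
$$H^{+k}=\operatorname{diag}(H,e^{-t},\dots,e^{-t})$$
for $H$ together with $k$ uncoupled leaky integrators.

The RC model with feedback is
$$y=H*w+\nu_1,\qquad w(t)=q(y(t),u(t))+\nu_2(t),\qquad \hat Fu(t)=p(y(t),u(t)).\tag{2}$$
The readouts $q:\mathbb R^{m+n}\to\mathbb R^m$ and $p:\mathbb R^{m+n}\to\mathbb R$ are static maps. As in [1], they may use the present input. The bounded Borel functions $\nu_1$ and $\nu_2$ are sensor and actuator noise.

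Solutions are understood to be Borel functions that are bounded on compact subintervals of their domain. For each kernel, $|h|((0,\tau])\to0$ as $\tau\to0$. Hence, for locally Lipschitz $q$, the contraction principle gives a unique maximal solution of Eq. (2). It also shows that a solution that is bounded on $[0,T)$ continues beyond $T$.

**Definition 2** Readouts $p,q$ *approximate $F^*$ within $\varepsilon$* if, for $\nu_1=\nu_2=0$, all solutions are global and
$$\forall u\in U,\ \forall t\ge0,\qquad|F^*u(t)-\hat Fu(t)|<\varepsilon.\tag{3}$$
They do so *robustly* if $\delta_0,C>0$ exist such that, for all $u\in U$ and all noise bounded by $\delta_0$, the solution is global, satisfies $|y|,|w|\le C$, and satisfies Eq. (3). The reservoir is *universal* if every target is approximated within every $\varepsilon>0$ by polynomial readouts. It is *robustly universal* if these approximations can be made robust.

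The following property decides universality. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. The zero function is included.

**Definition 3** A kernel has *finite initial order* if its restriction to some interval $(0,\tau)$ has an exponential polynomial as its density. Otherwise, it has *infinite initial order*.

The kernels of a finite network of delay lines and finite-dimensional filters have finite initial order, because the delay lines have no effect before the shortest delay has elapsed. The kernel $t^{-1/2}e^{-t}$ of a leaky diffusive cable has infinite initial order.

### No reservoir of finite initial order is universal

Suppose that all entries of $H$ have finite initial order. Then, for some $\tau>0$ and $D\ge1$, there are real matrices $E_1,E,E_2$, with $E$ of size $D\times D$, such that
$$H(dt)=E_1e^{tE}E_2\,dt\quad\text{on }(0,2\tau].\tag{4}$$
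Choose $a_0\in A$, a unit vector $\hat a$, and $\ell>0$ such that $a_0\pm\ell\hat a\in A$.

**Theorem 1** *Assume Eq. (4), and let $F^*u(t)=\langle\hat a,u(t-\tau)\rangle$. Let $p$ be any function, and let $q$ be a locally Lipschitz map for which all noise-free solutions are global. Then, for every $T\ge0$,*
$$\sup_{u\in U}\ \sup_{t\ge T}|F^*u(t)-\hat Fu(t)|\ \ge\ \rho:=\min\Big\{\ell,\frac{K\tau}{2(D+1)}\Big\}.\tag{5}$$
*In particular, $H$ is not universal, even if an initial transient is discarded.*

**Proof of Theorem 1** Divide $[T,T+\tau]$ into $D+1$ equal intervals, and let $\chi_i$ be the symmetric tent function of height one on the $i$th interval. For $c\in\mathbb R^{D+1}$ with $|c|=1$, set
$$u_c=a_0+\rho\sum_ic_i\chi_i\,\hat a.$$
The choice of $\rho$ gives $u_c\in U$. The drive before time $T$ does not depend on $c$. Let $y^{\rm old}=H*(w1_{[0,T)})$ be its contribution to the output. On $[T,T+2\tau]$, Eq. (4) gives
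$$y=y^{\rm old}+E_1\xi,\qquad\dot\xi=E\xi+E_2\,q(y^{\rm old}+E_1\xi,u_c),\qquad\xi(T)=0.\tag{6}$$
By continuous dependence on parameters, $c\mapsto\xi(T+\tau)\in\mathbb R^D$ is continuous.

The Borsuk–Ulam theorem [21] states that a continuous map from a $D$-sphere to $\mathbb R^D$ takes the same value at some antipodal pair. Let $\pm c$ be such a pair. The inputs $u_c$ and $u_{-c}$ agree after $T+\tau$. By uniqueness in Eq. (6), their model outputs agree on $[T+\tau,T+2\tau]$. Choose $i$ with $|c_i|=1$. At time $\tau$ after the peak of $\chi_i$, the two target values differ by $2\rho$. One of the two errors is therefore at least $\rho$. □

Theorem 1 is consistent with the success of time-delay reservoirs [7]. Their readouts use many samples of the delay loop, and each sample counts as an output in Eq. (2).

## Reservoir computing with kernels of infinite initial order

We now prove the converse of Theorem 1. In the first subsection, we show that a storage property of the kernel implies universality. In the second, we derive this property from infinite initial order. In the third, we combine the results.

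### Condition for universality

We divide time into slots of length $P$. The first third of a slot is used to clear an accumulator, the second to read the medium, and the last to write to it. For $j\in\mathbb Z$, set
$$I_j=\big((j+\tfrac13)P,(j+\tfrac23)P\big),\qquad W_j=\big((j+\tfrac23)P,(j+1)P\big).$$
A *schedule* consists of write times $s_j\in W_j$ and read functions $\phi_j\in C_c^\infty(I_j)$ that are periodic. That is, $s_{j+Q}=s_j+QP$ and $\phi_{j+Q}=\phi_j(\cdot-QP)$ for some integer $Q\ge1$. A unit impulse at $s_j$ contributes
$$g_{ij}=\int\phi_i(s_j+\tau)\,h(d\tau)\tag{7}$$
to the reading in slot $i$. Note that $g_{ij}=0$ for $j\ge i$.

**Definition 4** A schedule is an *$(N,P,\eta)$-code* for $h$ if
$$\forall i\in\mathbb Z,\qquad|g_{i,i-N}-1|+\sum_{j\ne i-N}|g_{ij}|\le\eta.\tag{8}$$
A set $\mathcal H$ of kernels has the *storage property* if, for each integer $N\ge2$, there are arbitrarily small $P>0$ with the following property: for every $\eta>0$, some $h\in\mathcal H$ has an $(N,P,\eta)$-code.

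Equation (8) means that each reading returns the number written $N$ slots earlier, with little interference from all other writes.

**Theorem 2** *Let $\mathcal H$ have the storage property. For every target $F^*$ and every $\varepsilon>0$, there are $h\in\mathcal H$ and polynomial readouts for $h^{+3}$ that robustly approximate $F^*$ within $\varepsilon$.*

We derive Theorem 2 from the following proposition. It states that four outputs suffice to iterate a polynomial map of any dimension.

**Proposition 1** *Let $\mathcal H$ have the storage property. Let $\Phi:\mathbb R^D\times\mathbb R^n\to\mathbb R^D$ be a polynomial map, and let $\Delta,B_0>0$ and $0<\beta\le1$. There are $h\in\mathcal H$, a polynomial feedback $q$ for $h^{+3}$, a polynomial $p_0:\mathbb R^4\to\mathbb R$, and $\delta_0,C>0$ such that the following holds for every $u\in U$ and all noise bounded by $\delta_0$.*

*The solution is global and satisfies $|y|,|w|\le C$. Moreover, there are times $0=T_0<T_1<\cdots$ tending to infinity and vectors $X^0=0,X^1,\ldots\in\mathbb R^D$ such that, for all $k\ge0$:*

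*(a) $|T_{k+1}-T_k-\Delta|\le\beta$.*

*(b) If $|X^k|\le B_0$, then $|X^{k+1}-\Phi(X^k,u(T_k))|\le\beta$.*

*(c) For $t\in[T_k,T_{k+1}]$, the value $p_0(y(t))$ is within $\beta$ of the interval between the last coordinates of $X^k$ and $X^{k+1}$.*

We prove Proposition 1 after the theorem.

**Proof of Theorem 2** It suffices to obtain an error below $5\varepsilon$. Let $f$ be as in Eq. (1). For $a\in A$, set $f_0(a)=f(\bar a,1)$, where $\bar a$ is the constant history. Then
$$Gu(t)=F^*u(t)-f_0(u(t))$$
is a target and satisfies $Gu(0)=0$. Let $f_1$ be its function in Eq. (1). By uniform continuity of $f_1$, we can choose $\Delta$ small and then an integer $L$ large so that:

- $|Gu(t)-Gu(t')|\le\varepsilon$ whenever $|t-t'|\le3\Delta$;
- $|f_1(v,s)-f_1(v',s)|\le\varepsilon$ whenever $v$ and $v'$ agree at $0,-\Delta,\dots,-L\Delta$.

The sample vectors $(v(0),\dots,v(-L\Delta))$, $v\in V$, form a compact set. Linear interpolation, extended by a constant before $-L\Delta$, maps this set continuously into $V$. Hence the Weierstrass theorem gives a polynomial $\Psi$ such that
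$$\big|\Psi\big(u(t),u(t-\Delta),\dots,u(t-L\Delta),e^{-t}\big)-Gu(t)\big|\le2\varepsilon\tag{9}$$
for all $u$ and $t$.

We use the state $X=(\chi,\mu,a_1,\dots,a_L,\omega)\in\mathbb R^{nL+3}$. Its components are a flag, a record of elapsed time, past samples, and the output value. For $a\in\mathbb R^n$, set $\tilde a_0=a$ and $\tilde a_l=a_l+(1-\chi)a$ for $1\le l\le L$. Define
$$\Phi(X,a)=\Big(1,\ 1-e^{-\Delta}(1-\mu),\ \tilde a_0,\dots,\tilde a_{L-1},\ \Psi(\tilde a_0,\dots,\tilde a_L,1-\mu)\Big).$$
Apply Proposition 1 with $B_0=2+\max_A|a|+\max|f_1|+2\varepsilon$ and a small $\beta\le\Delta/2$. Let $\tilde a_l^k$ be computed from $(X^k,u(T_k))$. The constants in $O(\beta)$ below do not depend on $k$, $u$, or the noise.

Suppose that $|X^0|,\dots,|X^k|\le B_0$. We have $\tilde a_0^i=u(T_i)$ and $\tilde a_l^0=u(0)=u(-l\Delta)$. For $1\le i\le k$, property (b) gives $|\chi^i-1|\le\beta$ and hence $\tilde a_l^i=\tilde a_{l-1}^{i-1}+O(\beta)$ for $l\ge1$. Applying this relation at most $L$ times and using (a), we obtain
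$$\tilde a_l^k=u(T_k-l\Delta)+O(\beta).$$
For $i\le k$, properties (a) and (b) also give
$$|1-\mu^{i+1}-e^{-T_{i+1}}|\le e^{-\Delta}|1-\mu^i-e^{-T_i}|+2\beta.$$
These errors start at zero, so they are at most $2\beta/(1-e^{-\Delta})$. Equation (9) now yields
$$|\omega^{k+1}-Gu(T_k)|\le2\varepsilon+O(\beta).\tag{10}$$
For small $\beta$, these estimates imply $|X^{k+1}|\le B_0$. By induction, they hold for all $k$.

We also have $\omega^0=0=Gu(0)$. Thus, for $t\in[T_k,T_{k+1}]$, both $\omega^k$ and $\omega^{k+1}$ are within $3\varepsilon+O(\beta)$ of $Gu(t)$. By (c), so is $p_0(y(t))$. Take $p(y,a)=p_0(y)+p_1(a)$, where the polynomial $p_1$ is within $\varepsilon$ of $f_0$ on $A$. The error is below $5\varepsilon$ for small $\beta$. □

To prove Proposition 1, we first compute $\Phi$ with a queue of length $N$ and a single accumulator. A *program* is a finite list of pairs $(\alpha_j,\psi_j)$, where $\alpha_j\in\{0,1\}$, $\alpha_0=0$, and $\psi_j:\mathbb R\times\mathbb R^n\to\mathbb R$ is a polynomial. Given $x_{-N},\dots,x_{-1}$ and $a\in\mathbb R^n$, it computes
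$$z_j=\alpha_jz_{j-1}+x_{j-N},\qquad x_j=\psi_j(z_j,a)\qquad(j=0,1,\dots).\tag{11}$$
Slot $j$ is *plain* if $\alpha_j=0$ and $\psi_j(z,a)=z$. We group the slots into *rounds* of $N$ slots. Each round replaces a row of $N$ numbers with a new row. We call the last $D$ positions of a row *data cells* and the others *scratch cells*.

**Lemma 1** *For some $N>D$, there is a program consisting of whole rounds that replaces the content $X$ of the data cells with $\Phi(X,a)$. Its first round has $(\alpha_j,\psi_j)=(0,0)$ in the scratch cells and is plain in the data cells. Every slot with $\alpha_j=1$ follows a plain slot.*

**Proof of Lemma 1** Denote the cells by $Y_i$, with indices modulo $N$. A round with only one non-plain slot performs $Y_i\leftarrow\psi(Y_i,a)$ for any polynomial $\psi$.

Next, take two rounds in which all slots are plain except slot $i$ of the second round, where $\alpha=1$ and $\psi(z,a)=z$. The preceding slot leaves $Y_{i-1}$ in the accumulator, also when $i=0$. These rounds therefore perform $Y_i\leftarrow Y_i+Y_{i-1}$. Scaling $Y_{i-1}$ before and after gives $Y_i\leftarrow Y_i+cY_{i-1}$ for any $c$.

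For distinct $i,k,l$, the matrix units satisfy
$$(I+cE_{ik})(I+E_{kl})(I-cE_{ik})(I-E_{kl})=I+cE_{il}.$$
Induction on $i-l$ modulo $N$ therefore gives $Y_i\leftarrow Y_i+cY_l$ for all $i\ne l$. Thus we can clear a cell, load a constant or a coordinate of $a$, copy, form linear combinations, and square. We can also multiply, because $4YY'=(Y+Y')^2-(Y-Y')^2$.

After the prescribed first round, we evaluate $\Phi$ in sufficiently many scratch cells and copy the result to the data cells. □

**Proof of Proposition 1** We realize Eq. (11) by a differential equation, estimate its errors, and then replace the feedback with a polynomial.

*Step 1: Choice of the constants.* Take the program of Lemma 1, and let $M_0$ be its length. The values $z_j$ in the first $N-D$ slots are never used. We call all other $z_j$, and all $x_j$ with $j\ge0$, the *active variables*. They do not depend on the initial scratch content. Choose $B_1$ so that they are bounded by $B_1-1$ for $|X|\le B_0$ and $a\in A$.

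Consider perturbed runs in which, in each slot, an error of size at most $\beta_1$ is added to $z_j$ and $a$ is replaced with a point of $A$ within distance $\beta_1$. By uniform continuity, we can fix $\beta_1>0$ so that this changes the active variables by at most $\beta/2$.

Choose a slot length $P$ as in Definition 4 such that
$$2KM_0P\le\beta_1,\qquad NP\le\beta/2,\qquad M_0P\le\Delta.$$
Append plain rounds until the length is $M=N\lceil\Delta/(NP)\rceil$, and extend the program periodically to all $j\in\mathbb Z$. Set
$$\eta_1=\min\{\beta_1,\beta/(2M)\}.$$
Let $\bar\psi_j(z,a)$ be $\psi_j(z,a)$ with $z$ first truncated to $[-B_1,B_1]$. These functions are Lipschitz on $\mathbb R\times A$ and have a common bound $B$.

Choose $h\in\mathcal H$ with an $(N,P,\eta)$-code, where $\eta=\min\{1,\eta_1/(3B)\}$. Choose $\kappa\ge2$ such that $(8B+4)e^{-\kappa/2}\le\eta_1/3$.

*Step 2: The clocked system.* Let $\sigma>0$ be so small that $[s_j,s_j+\sigma]\subset W_j$ for all $j$. Let $b\ge0$ be smooth, supported in $(0,\sigma)$, and of integral one. We consider a clock $\theta$, an accumulator $z$, an output register $r$, and a scalar drive $w_0$:
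$$\begin{aligned}
\dot\theta&=1+e_1,\\
\dot z&=\sum_j\big[\phi_j(\theta)\,(h*w_0)-\kappa(1-\alpha_j)\,b(\theta-jP)\,z\big]+e_2,\\
w_0&=\sum_jb(\theta-s_j)\,\bar\psi_j(z,u)+e_3,\\
\dot r&=\kappa\sum_{j\equiv-1\ (\mathrm{mod}\ M)}b(\theta-s_j)\big(\bar\psi_j(z,u)-r\big)+e_4.
\end{aligned}\tag{12}$$
The initial values are zero, and the $e_i$ are arbitrary Borel functions bounded by $\delta\le1/2$. We have
$$|w_0|\le B_2:=B\max b+1,\qquad|h*w_0|\le\|h\|B_2.\tag{13}$$
The equations for $z$ and $r$ then have at most linear growth, so solutions are global.

For $j,k\ge0$, define $t_j$ and $T_k$ by $\theta(t_j)=s_j$ and $\theta(T_k)=kMP$. Set
$$z_j=z(t_j),\qquad x_j=\bar\psi_j(z_j,u(t_j)),\qquad X^k=(x_{kM-D},\dots,x_{kM-1}),$$
with $x_j=z_j=0$ for $j<0$. Below, $o(1)$ denotes a quantity that tends to zero as $\sigma+\delta\to0$, uniformly in the indices, the time, the input, and the $e_i$. The constants of Step 1 remain fixed.

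*Step 3: The readings.* The $j$th write pulse occupies the interval on which $\theta\in[s_j,s_j+\sigma]$. This interval has length at most $2\sigma$, and $|\dot z|\le\delta$ on it. Hence $\bar\psi_j(z,u)=x_j+O(\sigma)$ there. Also, $\int b(\theta(t)-s_j)\,dt=1+O(\delta)$.

By Fubini's theorem, the reading in slot $i\ge0$ is
$$R_i:=\int_0^\infty\phi_i(\theta(t))(h*w_0)(t)\,dt=\int h(d\tau)\int_0^\infty w_0(s)\,\phi_i(\theta(s+\tau))\,ds.$$
Fix $\tau$, and compare the inner integral with $\sum_jx_j\phi_i(s_j+\tau)$. The term $e_3$ contributes $O(\delta)$. For $s$ in the $j$th pulse,
$$|\theta(s+\tau)-s_j-\tau|\le\sigma+\delta\tau.$$
By periodicity, the $\phi_i$ are uniformly bounded and uniformly Lipschitz. The contribution of pulse $j$ therefore differs from $x_j\phi_i(s_j+\tau)$ by $O(\min\{1,\sigma+\delta+\delta\tau\})$.

The set of $s$ with $\theta(s+\tau)\in I_i$ is an interval of length at most $2P/3$, so it meets at most three pulses. At most one $j$ satisfies $s_j+\tau\in I_i$. Thus at most four indices contribute to the difference. For a constant $C_1$ independent of $i$, $\sigma$, and $\delta$, we obtain
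$$\Big|R_i-\sum_jg_{ij}x_j\Big|\le C_1\int\min\{1,\sigma+\delta+\delta\tau\}\,|h|(d\tau)=o(1)\tag{14}$$
by dominated convergence. This estimate does not require $\theta(t)-t$ to remain bounded. From $|x_j|\le B$ and Eq. (8),
$$|R_i-x_{i-N}|\le B\eta+o(1).\tag{15}$$

*Step 4: The accumulator.* In each slot, the clearing term acts before the reading term. Solving the linear equation for $z$ gives
$$z_j=\lambda_jz_{j-1}+R_j+o(1),$$
where $\lambda_j=1$ if $\alpha_j=1$, and $0\le\lambda_j\le e^{-\kappa/2}$ otherwise. No two consecutive slots have $\alpha_j=1$. For small $\sigma+\delta$, it follows that $|z_j|\le\frac12|z_{j-2}|+2(2B+1)$, and hence $|z_j|\le8B+4$. Therefore,
$$|z_j-\alpha_jz_{j-1}-x_{j-N}|\le(8B+4)e^{-\kappa/2}+B\eta+o(1)\le\eta_1.\tag{16}$$
With Eq. (13), the bound on $z_j$ also bounds $z(t)$ for all $t$ by a constant $B_3$, which may depend on $b$.

Suppose that $|X^k|\le B_0$. In the first $M_0$ slots after $T_k$, we have $\|u(t_j)-u(T_k)\|\le2KM_0P\le\beta_1$. By Eq. (16), these slots form a perturbed run as in Step 1. The remaining plain slots add an error of at most $M\eta_1\le\beta/2$. Inductively, each active variable is within $\beta\le1$ of its exact value, so the truncation has no effect. This proves (b). Property (a) follows from $T_{k+1}-T_k=MP+o(1)$ and $|MP-\Delta|\le\beta/2$.

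*Step 5: The output register.* On $[T_k,T_{k+1}]$, the last equation in Eq. (12) gives
$$r(t)=\lambda(t)\,r(T_k)+(1-\lambda(t))\,x_{(k+1)M-1}+o(1),$$
where $0\le\lambda(t)\le1$ and $\lambda(T_{k+1})\le e^{-\kappa/2}$. For small $\sigma+\delta$, induction gives $|r(T_k)|\le B+1$ and $|r(t)|\le B+2$. It also gives
$$|r(T_k)-x_{kM-1}|\le(2B+1)e^{-\kappa/2}+o(1).$$
Thus $r(t)$ is within $\beta/2$ of the interval in (c). We now fix $\sigma$, $b$, and $\delta$ so that all the preceding estimates hold.

*Step 6: Polynomial readouts.* The right-hand sides of Eq. (12) have period $\Theta=MQP$ in $\theta$. We represent $(z,r,\theta)$ by the state $\zeta\in\mathbb R^3$ of the three leaky integrators:
$$\zeta=\Gamma(z,r,\theta)=\Big(z,\ (R+r)\cos\frac{2\pi\theta}{\Theta}-R,\ (R+r)\sin\frac{2\pi\theta}{\Theta}\Big),\qquad R=B+5.$$
The map $\Gamma$ is a diffeomorphism from $\mathbb R\times(-R,\infty)\times(\mathbb R/\Theta\mathbb Z)$ onto an open set, and $\Gamma(0,0,0)=0$. The drive of the integrators is $\zeta+\dot\zeta$. Hence Eq. (12) with $e_i=0$ is the closed loop of $h^{+3}$ with a locally Lipschitz static feedback $q^*(y_0,\zeta,u)$, where $y_0=h*w_0$.

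For $c=0,1,2$, define the compact set
$$\mathcal K_c=\big\{(y_0,\Gamma(z,r,\theta)):\ |y_0|\le\|h\|B_2+c,\ |z|\le B_3+c,\ |r|\le B+2+c\big\}.$$
Choose a polynomial $q$ within $\delta_0$ of $q^*$ on $\mathcal K_2\times A$, and let the noise be bounded by $\delta_0$. Take $\delta_0$ small. While $h^{+3}*w\in\mathcal K_1$, the measured output lies in $\mathcal K_2$ and
$$w=q^*(h^{+3}*w,u)+O(\delta_0).$$
The derivative of $\Gamma^{-1}$ is bounded on the relevant compact set. Hence, during that time, the closed loop satisfies Eq. (12) with $|e_i|\le\delta$.

Let $[0,T)$ be the maximal, possibly empty, initial interval on which the solution exists and $h^{+3}*w\in\mathcal K_1$. Suppose that $T<\infty$. Extending the $e_i$ by zero and applying Steps 2–5 shows that $|w_0|\le B_2$ and $h^{+3}*w\in\mathcal K_0$ on $[0,T)$. The solution therefore continues beyond $T$. The state $\zeta$ is continuous, and on $[T,T+s]$,
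$$|h*w_0|\le\|h\|B_2+|h|((0,s])\sup_{[T,T+s]}|w_0|.$$
Thus $h^{+3}*w$ remains in $\mathcal K_1$ for small $s>0$, which is a contradiction. The solution is consequently global and uniformly bounded, and Steps 3–5 apply to it.

Finally, $r$ is a smooth function of $\zeta$. Choose a polynomial $p_0$ within $\beta/4$ of this function on $\mathcal K_2$. If $\delta_0$ was chosen small enough, then $|p_0(y(t))-r(t)|\le\beta/2$. This proves (c) and Proposition 1. □

### Existence of codes

We first remove the interference from any finite number of slots. No regularity of the kernel is needed.

**Proposition 2** *Let $h$ have infinite initial order, and let $N\ge2$. There are arbitrarily small $P>0$ such that, for every integer $J\ge N$, some schedule satisfies*
$$g_{i,i-N}=1,\qquad g_{i,i-l}=0\quad(1\le l\le J,\ l\ne N)\tag{17}$$
*for all $i\in\mathbb Z$.*

**Proof of Proposition 2** Call $d>0$ *essential* if $h$ is not an exponential polynomial on any neighborhood of $d$. If $(0,\tau)$ contained no essential point, then $h$ would be real analytic there and locally an exponential polynomial. By analytic continuation, it would be a single exponential polynomial on $(0,\tau)$. Hence there are arbitrarily small essential points. Take one, and set
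$$P=d/(N-\tfrac13).$$
For $l\ge1$ and $\xi\in W_0$, define a distribution on $I_0$ by
$$\Lambda_l(\xi)\varphi=\int\varphi(\xi-lP+\tau)\,h(d\tau)\qquad(\varphi\in C_c^\infty(I_0)).\tag{18}$$
This expression is smooth in $\xi$, and its $k$th derivative is $\Lambda_l(\xi)\varphi^{(k)}$.

First, we show that $\{\Lambda_N(\xi):\xi\in W'\}$ spans an infinite-dimensional space for every nonempty open interval $W'\subset W_0$. Suppose that the span $S$ is finite-dimensional, and fix $\xi\in W'$. Each functional $\varphi\mapsto\Lambda_N(\xi)\varphi^{(k)}$ vanishes on the common kernel of $S$, so it belongs to $S$. These functionals are therefore linearly dependent. Thus $\Lambda_N(\xi)$ is a distributional solution of a nontrivial differential equation with constant coefficients, and hence an exponential polynomial. It is a translate of the restriction of $h$ to $I_0+NP-\xi$. This interval contains $d$, because $d-NP+\xi=\xi-P/3\in I_0$. This contradicts the choice of $d$.

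Second, let $\Omega\subset W_0^J$ be the set of $(\xi_1,\dots,\xi_J)$ for which some $\varphi$ satisfies
$$\Lambda_N(\xi_N)\varphi=1,\qquad\Lambda_l(\xi_l)\varphi=0\quad(l\ne N).\tag{19}$$
We show that $\Omega$ has dense interior. Take any nonempty open box $\prod_lW_l'\subset W_0^J$. Let $S_l$ be the span of $\{\Lambda_l(\xi):\xi\in W_l'\}$. Let $\mathcal L$ be the set of $l$ with $\dim S_l=\infty$, and set $S=\sum_{l\notin\mathcal L}S_l$. Then $S$ is finite-dimensional and $N\in\mathcal L$.

We can successively choose $\xi_l\in W_l'$, $l\in\mathcal L$, so that the $\Lambda_l(\xi_l)$ are linearly independent modulo $S$. There are then test functions $\varphi_k$, $k\in\mathcal L$, annihilated by $S$, for which $(\Lambda_l(\xi_l)\varphi_k)_{l,k\in\mathcal L}$ is the identity matrix. This matrix remains invertible under small changes of the $\xi_l$. For all such changes, a linear combination of the $\varphi_k$ satisfies Eq. (19), for any $\xi_l\in W_l'$ with $l\notin\mathcal L$. Hence the box contains a nonempty open subset of $\Omega$.

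Finally, consider $J$-periodic sequences $(\xi_j)_{j\in\mathbb Z}$ in $W_0$. Each vector $(\xi_{i-1},\dots,\xi_{i-J})$ is a coordinate permutation of $(\xi_1,\dots,\xi_J)$. A finite intersection of dense open sets is nonempty, so we can choose the sequence with all these vectors in $\Omega$. Let $\varphi^i$ solve Eq. (19) for the $i$th vector, with $\varphi^{i+J}=\varphi^i$. Set $s_j=jP+\xi_j$ and $\phi_i=\varphi^i(\cdot-iP)$. Then $g_{i,i-l}=\Lambda_l(\xi_{i-l})\varphi^i$, which proves Eq. (17). □

It remains to control the interference from the distant past. For the following kernels, the read functions can suppress it all at once.

**Definition 5** A kernel is of *diffusion type* if its density extends holomorphically to an open set containing $(0,\infty)$ and a half-strip $\{\operatorname{Re}t>T,\ |\operatorname{Im}t|<\rho\}$, and satisfies $|h(t)|\le Ce^{-\mu\operatorname{Re}t}$ on that half-strip, for some $T,\rho,C,\mu>0$.

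This class contains $t^{-1/2}e^{-t}$ and the impulse response of every exponentially stable analytic semigroup with a bounded actuator and sensor. By analyticity, a kernel of diffusion type has infinite initial order exactly when it is not an exponential polynomial on $(0,\infty)$. Equivalently, its Laplace transform is not rational.

**Proposition 3** *Let $h$ be of diffusion type and have infinite initial order. For all but countably many $P>0$, it has an $(N,P,\eta)$-code for every $N\ge2$ and every $\eta>0$.*

**Proof of Proposition 3** Use $s_j=(j+\frac56)P$ and $\phi_j=\varphi(\cdot-jP)$, where $\varphi\in C_c^\infty(I_0)$. Then
$$g_{i,i-l}=\int_{I_0}\varphi(t)\,h\big(t+(l-\tfrac56)P\big)\,dt\qquad(l\ge1).$$
This defines a linear map from $C_c^\infty(I_0)$ to $\ell^1$. If its range is dense, it approximates every unit vector, and all the required codes exist.

Suppose that the range is not dense. By the Hahn–Banach theorem, a nonzero bounded sequence $(c_l)_{l\ge0}$ satisfies
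$$\sum_{l\ge0}c_l\,h(t+lP)=0\tag{20}$$
for $t\in(P/2,5P/6)$. By Definition 5, the series converges uniformly on a complex neighborhood of each $t>0$. Hence Eq. (20) holds for all $t>0$.

Consider the Banach space of continuous complex functions $g$ on $[1,\infty)$ with finite norm $\sup_te^{\mu t}|g(t)|$. It contains $h$, and the shift $Sg=g(\cdot+P)$ has norm at most $e^{-\mu P}<1$. The function $c(z)=\sum_lc_lz^l$ is holomorphic in the unit disc and is not identically zero. Write $c=c^{(1)}c^{(2)}$, where $c^{(1)}$ is a nonzero polynomial and $c^{(2)}$ has no zeros in $|z|\le e^{-\mu P}$. The power series of $1/c^{(2)}$ converges at $S$, so $c^{(2)}(S)$ is invertible. Equation (20) therefore gives $c^{(1)}(S)h=0$. Thus, for some $D$, the functions
$$h,\ h(\cdot+P),\ \dots,\ h(\cdot+DP)$$
are linearly dependent on $[1,\infty)$.

Suppose that this happens for uncountably many $P$. Then a single $D$ serves for uncountably many $P$. For any $t_0,\dots,t_D\ge1$, the determinant $\det[h(t_k+lP)]_{k,l=0}^D$ is real analytic in $P>0$ and has uncountably many zeros. It therefore vanishes identically. Replace column $l$ with the $l$th forward difference divided by $P^l$, and let $P\to0$. We obtain
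$$\det[h^{(l)}(t_k)]_{k,l=0}^D=0\qquad\text{for all }t_0,\dots,t_D\ge1.$$
Hence $h,h',\dots,h^{(D)}$ are linearly dependent on $[1,\infty)$, and by analyticity on $(0,\infty)$. This contradicts infinite initial order. □

### Existence of universal finite reservoirs with fading memory

We can now characterize the linear reservoirs that feedback makes universal.

**Theorem 3** *For every linear reservoir $H$, the following are equivalent:*

1. *Some entry of $H$ has infinite initial order.*
2. *The reservoir $H^{+5}$ is universal.*
3. *The reservoir $H^{+k}$ is universal for some $k\ge0$.*

**Proof of Theorem 3** Statement 2 implies statement 3. Leaky integrators have finite initial order, so statement 3 implies statement 1 by Theorem 1.

Assume statement 1, and let $h$ be such an entry. We drive only the corresponding input of $H$ and use only the corresponding output. For $\gamma>0$, set $h_\gamma(d\tau)=e^{-\gamma\tau}h(d\tau)$. We show that $\{h_\gamma:\gamma>0\}$ has the storage property.

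Take $P$ and a schedule from Proposition 2 with $J=N$, and replace $\phi_i(t)$ with $e^{\gamma(t-s_{i-N})}\phi_i(t)$. The new schedule is periodic. Its coefficients for $h_\gamma$ are
$$g_{ij}^\gamma=e^{-\gamma(s_{i-N}-s_j)}g_{ij}.$$
They equal one for $j=i-N$ and vanish for $j>i-N$. Consecutive write times differ by more than $2P/3$, so
$$\sum_{j<i-N}|g_{ij}^\gamma|\le\frac{\|h\|\,\max_i\sup|\phi_i|}{e^{2\gamma P/3}-1}.$$
The right-hand side tends to zero as $\gamma\to\infty$, which proves the storage property.

Given a target and $\varepsilon$, Theorem 2 provides $\gamma$ and polynomial readouts for $h_\gamma^{+3}$. We realize $h_\gamma$ from the fixed kernel $h$ using the two remaining integrators. The feedback laws
$$w_4=\zeta_4+\gamma(1+\zeta_4),\qquad w_5=\zeta_5-\gamma(1+\zeta_5)$$
give $1+\zeta_4=e^{\gamma t}$ and $1+\zeta_5=e^{-\gamma t}$. Hence
$$(1+\zeta_5)\,\big[h*((1+\zeta_4)w_0)\big]=h_\gamma*w_0.\tag{21}$$
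We multiply the drive of $h$ by $1+\zeta_4$ and multiply its output by $1+\zeta_5$ inside the readouts. The readouts remain polynomial, and by Eq. (21) they produce the same model output as for $h_\gamma^{+3}$. This proves statement 2. □

The drive in this proof can grow exponentially with time. The next theorem removes this drawback for two broad classes of media.

**Theorem 4** *Let $h$ have infinite initial order. Suppose that $h$ has bounded support or is of diffusion type. Then the four-output reservoir $h^{+3}$ is robustly universal.*

**Proof of Theorem 4** By Theorem 2, it suffices to show that $\{h\}$ has the storage property. For diffusion type, this follows from Proposition 3. If $h$ vanishes beyond $T$, apply Proposition 2 with $J\ge N$ and $JP\ge T$. Equation (7) then gives $g_{i,i-l}=0$ for all $l>J$. Together with Eq. (17), this yields Eq. (8) with $\eta=0$. □

Truncating a kernel at $T$ does not change the model on $[0,T]$. Thus, on any prescribed bounded time interval, the conclusion of Theorem 4 holds for every kernel of infinite initial order.

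The integrators can be part of the medium. Consider a rod $0<x<\pi$ with zero temperature at both ends and zero initial temperature:
$$\partial_t\vartheta=\partial_x^2\vartheta+\sum_{i=0}^3b_i(x)w_i(t),\qquad y_i(t)=\int_0^\pi b_i(x)\vartheta(x,t)\,dx.\tag{22}$$
Take $b_k=\sqrt{2/\pi}\sin kx$ for $k=1,2,3$, and $b_0=\sqrt{2/\pi}\sum_{k\ge4}2^{-k}\sin kx$. Then
$$H=\operatorname{diag}\Big(\sum_{k\ge4}4^{-k}e^{-k^2t},\ e^{-t},\ e^{-4t},\ e^{-9t}\Big).$$
The first entry is of diffusion type, and its Laplace transform has infinitely many poles. Adding $(k^2-1)y_k$ to $w_k$ turns each other entry into a leaky integrator and changes the noise bound only by a constant factor. By Theorem 4, the rod in Eq. (22) is robustly universal.

Robustness also gives results for generic kernels and for nonlinear media.

**Corollary 1** *(a) The set of $h\in L^1(0,\infty)$ for which $h^{+3}$ is robustly universal contains a dense $G_\delta$ set.*

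*(b) Let $h^{+3}$ be robustly universal, and replace its first output with $h*w_0+\mathcal Nw_0$. Suppose that $\mathcal Nw_0$ is continuous in time, vanishes at time zero, and satisfies*
$$|\mathcal Nw_0(t)|\le\varpi\Big(\sup_{s\le t}|w_0(s)|\Big),$$
*where $\varpi$ is nondecreasing and $\varpi(s)=o(s)$ as $s\to0$. For every target and $\varepsilon>0$, there are polynomial readouts for which every noise-free solution is uniformly bounded and has error below $\varepsilon$ on its whole interval of existence.*

**Proof of Corollary 1** Take readouts that approximate a target robustly, with constants $\delta_0$ and $C$. Add to the first output a continuous term $\nu'$ with $\nu'(0)=0$, and suppose that
$$\sup_{s\le t}|w_0(s)|\le C\quad\Longrightarrow\quad|\nu'(t)|<\delta_0/2.\tag{23}$$
Let the other noise be bounded by $\delta_0/2$. If $|\nu'|$ first reached $\delta_0/2$ at time $t$, then the total noise on $[0,t]$ would be at most $\delta_0$. This would give $|w_0|\le C$ there, contradicting Eq. (23). Hence the signal bounds and the approximation persist.

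For (a), take $\nu'=(h'-h)*w_0$ with $\|h'-h\|_{L^1}<\delta_0/(2C)$. The preceding argument shows that the kernels that robustly approximate a given target within a given accuracy form an open subset of $L^1$. By Theorem 4, this set contains all integrable kernels of infinite initial order with bounded support. These are dense, because we can truncate any kernel and replace it with $t^{-1/2}$ on a short initial interval. Intersect the open sets over a countable dense subset of $C(V\times[0,1])$ and the accuracies $1/l$, $l\ge1$. The Baire category theorem proves (a).

For (b), drive the medium with $\lambda w_0$ and divide its output by $\lambda$ inside the readouts. The additional term is $\nu'=\lambda^{-1}\mathcal N(\lambda w_0)$. It satisfies Eq. (23) when $\varpi(\lambda C)/\lambda<\delta_0/2$, which holds for small $\lambda>0$. □

## Conclusion

We studied whether one fixed reservoir with fading memory and finitely many outputs can be universal when a static polynomial readout is fed back. For linear reservoirs supplemented with five leaky integrators, the answer depends only on the impulse response just after time zero. If it is an exponential polynomial there, the recent input must pass through a finite-dimensional state, and the error has a positive lower bound. Otherwise, the medium provides arbitrarily large storage with arbitrarily short access time, and the reservoir is universal. For diffusive media with an irrational transfer function, four outputs suffice, with bounded signals and tolerance to persistent noise. Thus, with feedback, universality at a fixed output dimension requires neither a discontinuous nor a chaotic reservoir.

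These are approximation results. The degrees, gains, and admissible noise level depend on the target and the accuracy, and we have not bounded them or given a method for learning the feedback from data. We also leave open whether fewer integrators suffice, and whether bounded signals suffice for all time for every kernel of infinite initial order.
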